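# Optimal Information Filtering Can Be Uncomputable with Finitely Many User Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian information filtering when a user's interests are dependent across categories, in the simple case where the user belongs to one of finitely many known types. For every sufficiently large number of categories, and all rational values of the forwarding cost, discount factor and arrival probabilities, we construct a single finite prior with rational entries for which no optimal policy is computable. For a fixed finite set of types, comparing the optimal value of a given prior with a rational number is as hard as the halting problem. Both results also hold for the classical discounted multi-armed Bernoulli bandit with a finitely supported joint prior. The results concern exact optimality, and our priors include types with relevance probabilities equal to 0 or 1. The proof shows that the value of information can evaluate any integer polynomial, even though the posterior weights are purely exponential in the feedback counts.

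## 1 Introduction

An information filter receives a stream of items and decides which ones a user will see. A forwarded item costs some of the user's attention, earns a reward if it is relevant, and produces feedback. A discarded item produces nothing. The filter must therefore judge when the feedback on an unpromising item is worth its cost.

Zhao and Frazier (2014) analyze this tradeoff when each item belongs to one of $k$ categories and the user's interests in the categories have independent beta priors. Independence splits the problem into $k$ stopping problems, each solved by a threshold rule. They report that their arXiv.org data depart from independence, and they leave dependent interests for later work. The simplest model of dependence is a finite list of user types, each with known relevance probabilities. The filter then only has to learn which entry of the list it faces, and that entry never changes.

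In this paper we show that this problem has no exact algorithmic solution. For all sufficiently large $k$ and all rational values of the other parameters, we construct one finite prior with rational entries such that **no computer program implements an optimal policy** (Theorem 1). The program may be written for that particular prior and may run arbitrarily long before each decision. We also show that comparing the optimal value with a rational number is undecidable, even with the list of types held fixed (Theorem 2).

The categories are not the source of the difficulty. We prove the same results for the ordinary discounted multi-armed Bernoulli bandit whose vector of success probabilities has a finitely supported prior (Theorem 3). Discounted partially observable Markov decision processes (POMDPs) thus remain undecidable when the hidden state takes finitely many values and never moves.

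These are statements about exact optimality. Truncated dynamic programming still gives an $\varepsilon$-optimal policy for every $\varepsilon>0$. However, no computable choice of truncation depth always yields an optimal first decision.

Finite lists of user types are a standard model for the cold start problem (Maillard and Mannor 2014, Kamble et al. 2015, Hong et al. 2020), and Chen and Frazier (2016) treat dependence in filtering through a linear model. Madani et al. (2003) prove that general infinite-horizon POMDPs are undecidable, using a hidden state that moves as a probabilistic automaton. For a finite hidden state that stays fixed, Chadès et al. (2012) prove PSPACE-completeness over a finite horizon, and Raskin and Sankur (2014) show that several questions undecidable for POMDPs become decidable. We know of no earlier undecidability result for the Bayesian problem with a finite, fixed hidden state.

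The closest work uses infinite families of models. Leike and Hutter (2018) study uncomputable optimal policies for priors over infinitely many programs. The preprint arXiv:2612.22698 proves undecidability for robust Markov decision processes in which an adversary fixes parameters from a continuum. Its policies count repetitions, as ours do. Encoding Diophantine equations in repetition counts also appears in Bell (2022), where polynomials arise from powers of non-diagonalizable matrices. Alternating choices with random moves goes back to Papadimitriou (1985).

A finite prior offers no such source of polynomials. Bayes' rule acts by diagonal matrices, so each unnormalized posterior weight is a pure exponential in the feedback counts. Our main idea is to find the polynomials in the *value of information*. The value function sums over future feedback, so it can count lattice points. The value of information is a difference of value functions, so it can subtract one count from another.

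Section 2 states the model. Section 3 develops the construction and gives the results for filtering. Section 4 treats multi-armed bandits. The proofs are collected in the appendix.

## 2 Mathematical Model

We use the model of Zhao and Frazier (2014) and change only the prior. Item categories $X_1,X_2,\ldots\in\{1,\ldots,k\}$ are independent, with $P(X_n=x)=p_x>0$. The user has an unobserved *type* $\theta\in[0,1]^k$. Given the type and the categories, the relevance indicators $Y_n$ are independent Bernoulli variables with means $\theta_{X_n}$.

After seeing $X_n$, the filter forwards the item ($U_n=1$) or discards it ($U_n=0$). It earns $U_n(Y_n-c)$ and observes $Y_n$ only if $U_n=1$. The user stays for an independent number $N$ of items, with $P(N\ge n)=\gamma^n$. Throughout, $c,\gamma\in(0,1)$ and the $p_x$ are rational, and $\mathbb N=\{0,1,\ldots\}$.

A *prior* is a nonnegative measure $w$ on $[0,1]^k$ with finite support. It is *rational* if its weights and the coordinates of its types are rational. We do not require the total mass $|w|$ to be one, since scaling a prior does not change its optimal policies. Write $\langle w,f\rangle=\sum_\theta w(\theta)f(\theta)$, and let $\mu_x(w)=\langle w,\theta_x\rangle/|w|$ for $w\neq0$.

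A policy $\pi$ maps the observed history and the current category to a decision. It is *computable* if some program evaluates this map and always halts. The value function is

$$
V(w)=\sup_\pi\sum_\theta w(\theta)\,E^\pi_\theta\Big[\sum_{n\ge1}\gamma^nU_n(Y_n-c)\Big].
$$

As a supremum of linear functions, $V$ is subadditive and positively homogeneous.

Positive feedback on category $x$ replaces $w$ by the measure $\theta_xw$, and negative feedback replaces it by $(1-\theta_x)w$. Bellman's equation is

$$
V(w)=\gamma\sum_xp_x\max\{V(w),Q_x(w)\},\tag{1}
$$

where

$$
Q_x(w)=\langle w,\theta_x-c\rangle+V(\theta_xw)+V((1-\theta_x)w).
$$

We call $A_x(w)=Q_x(w)-V(w)$ the *advantage* of forwarding. By standard discounted dynamic programming, a policy is optimal if and only if, at every history it reaches with positive probability, it forwards when the advantage is positive and discards when it is negative.

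We use the rational constants

$$
\gamma_x=\frac{p_x\gamma}{1-\gamma+p_x\gamma},\qquad b_x=\frac{1-c}{1-\gamma_x},\qquad \delta=c(1-c)(1-\gamma),\qquad \lambda_*=\delta\min_x\gamma_x .
$$

Here $\gamma_x\le\gamma$ is the expected discount until the next item of category $x$. The number $b_x$ is the value of forwarding the current item and all later items of category $x$ when $\theta_x=1$.

Finally, $w[x\to t]$ denotes the image of $w$ under the map that sets coordinate $x$ to $t$, and $\mathbf o$ denotes the unit mass at the type $(0,\ldots,0)$.

## 3 Construction and Uncomputability Results

Section 3.1 identifies decisions that can be settled without solving the dynamic program. Section 3.2 uses them to build priors whose value functions have a prescribed local form. Section 3.3 encodes Diophantine equations in that form, and Section 3.4 states the main theorems.

### 3.1 Forced decisions

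However the categories depend on each other, a very high or very low posterior mean determines the decision.

**Lemma 1.** *For every nonzero prior $w$,*

$$
|w|\,(\mu_x(w)-c)\le A_x(w)\le |w|\Big(\frac{\mu_x(w)}{1-\gamma}-c\Big).
$$

*Hence $A_x(w)>0$ if $\mu_x(w)\ge1-\delta$, and $A_x(w)<0$ if $\mu_x(w)\le\delta$. If $\mu_x(w)\ge1-\delta$ and $\mu_y(w)\le\delta$ for all $y\ne x$, then $V(w)=\gamma_xQ_x(w)$.*

The next lemma removes a category whose decisions are settled permanently. We write $\theta_{-x}$ for the coordinates other than $x$.

**Lemma 2.** *Let $\bar w=w[x\to0]$.*

*(a) If the conditional mean of $\theta_x$ given $\theta_{-x}$ is at most $\delta$ throughout the support of $w$, then $V(w)=V(\bar w)$ and $Q_y(w)=Q_y(\bar w)$ for all $y\ne x$.*

*(b) If $\theta_x=1$ throughout the support of $w$, then $V(w)=V(\bar w)+\gamma_xb_x|w|$.*

### 3.2 Two operations on value functions

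We describe the value function near a prior, up to an affine term.

**Definition.** Let $w$ be a nonzero rational prior. Let $L$ be a linear map, with rational coefficients, from $\mathbb R^q$ to the signed measures on the support of $w$. The family $v\mapsto w+Lv$ *realizes* a positively homogeneous function $\Phi:\mathbb R^q\to\mathbb R$ if $V(w)$ is rational and

$$
V(w+Lv)=V(w)+\ell(v)+\Phi(v)
$$

for all $v$ near $0$, where $\ell$ is linear with rational coefficients. The family *uses* category $x$ if $\theta_x\ne0$ for some type in the support of $w$.

By homogeneity, there is then an $\varepsilon>0$ such that

$$
V(sw+Lv)=sV(w)+\ell(v)+\Phi(v)\qquad\text{whenever }s>0\text{ and }\|v\|\le\varepsilon s.\tag{2}
$$

We may therefore assume $|w|=1$. Rescaling $L$ realizes any positive rational multiple of $\Phi$.

Our first operation is an infinite sum.

**Proposition 1 (counter).** *Suppose $\Phi$ is realized without using category $x$, and let $\lambda_1,\ldots,\lambda_I\in(0,\lambda_*]$ be rational. Then*

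$$
(v_1,\ldots,v_I)\longmapsto\sum_{n\ge0}\Phi\Big(\sum_{i=1}^I\lambda_i^nv_i\Big)
$$

*is realized with $x$ as the only additional category.*

The construction adds a dominant type that likes category $x$ and nothing else. The filter must forward $x$ until the first negative feedback eliminates this type. The number $n$ of earlier positive responses remains recorded in the weights of the other types.

Our second operation offers the filter one bit of information at an adjustable price. For $\chi\in\{0,1\}$, define

$$
\Delta_\Phi(u,v,t)=\Phi(u)-\Phi(v)+\chi\,\Phi(v-u)+t.\tag{3}
$$

Filtering corresponds to $\chi=1$. The case $\chi=0$ is needed in Section 4.

**Proposition 2 (comparison).** *Let $\chi=1$, and suppose $\Phi$ is realized without using categories $g$ and $h$. There is a rational $\rho>0$, depending only on $\gamma,p_g,p_h$, such that*

$$
(u,v,t)\longmapsto\Phi(v)+\rho\,\Delta_\Phi(u,v,t)^+
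$$

*is realized by a family $W(u,v,t)$ with $g,h$ as the only additional categories. Near the origin, $A_g(W(u,v,t))$ has the same sign as $\Delta_\Phi(u,v,t)$.*

Here category $h$ acts as a deadline. Before it arrives, the filter may forward $g$ and learn one bit. That bit splits the perturbation $v$ into the parts $u$ and $v-u$, so its value is $\Phi(u)+\Phi(v-u)-\Phi(v)$. After negative feedback on $h$, the original problem begins, and $g$ has become too unlikely to be worth trying.

### 3.3 From exponential sums to Diophantine equations

An *exponential sum* on $\mathbb N^d$ is a finite sum $f(n)=\sum_\lambda\lambda_1^{n_1}\cdots\lambda_d^{n_d}\,v_\lambda$ with positive rational bases $\lambda_i$. It is *rational* if the coefficients $v_\lambda$ are rational. It is *small* in a variable if every base of that variable is at most $\lambda_*$. Rational exponential sums are closed under addition, multiplication, and summation over a variable in which they are small. We write $|n|=n_1+\cdots+n_d$.

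Fix a finite set $\mathcal B$ of rational numbers in $(0,\lambda_*]$, and identify each exponential sum whose bases lie in $\mathcal B$ with its vector of coefficients. If $\Phi$ is realized, then $d$ applications of Proposition 1 realize

$$
f\longmapsto\sum_{n\in\mathbb N^d}\Phi(f(n))
$$

on this finite-dimensional space. We will use only finitely many exponential sums, and we take $\mathcal B$ large enough for all of them.

The prior $\mathbf o$ realizes the zero function on $\mathbb R^0$. Proposition 2 and rescaling therefore realize $t\mapsto t^+$. Alternating the two operations then realizes

$$
\begin{aligned}
\Phi_1(f)&=\sum_{j\in\mathbb N^{J}}f(j)^+,\\
\Phi_2(f,f',t)&=\Phi_1(f')+\rho\,\Delta_{\Phi_1}(f,f',t)^+,\\
\Phi_3(F)&=\sum_{n\in\mathbb N^{J'}}\Phi_2(F(n)),
\end{aligned}\tag{4}
$$

where $J$ and $J'$ are chosen below. Primes do not denote derivatives. The function $\Phi_3$ needs $J+J'+4$ categories.

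The following result is the central step. Its inputs are exponential sums, but its output is an arbitrary polynomial.

**Proposition 3.** *Let $\chi\in\{0,1\}$, let $P$ be an integer polynomial on $\mathbb N^d$ of degree at most $s$, and put $J=2s+2$. There are rational exponential sums $f(m,j)$, $f'(m,j)$ and $t(m)$, with $f$ and $f'$ small in $j$, such that*

$$
\Delta_{\Phi_1}\big(f(m,\cdot),f'(m,\cdot),t(m)\big)=P(m)\qquad\text{for all }m\in\mathbb N^d.
$$

*Moreover, $\Phi_1(f'(m,\cdot))$ equals $\sum_jf'(m,j)$ plus an integer polynomial in $m$.*

A second comparison weighs the roots of one polynomial against the roots of another.

**Proposition 4.** *Let $\chi\in\{0,1\}$, and let $D_0(e,z)$ and $D_1(e,z)$ be integer polynomials on $\mathbb N\times\mathbb N^r$. There are dimensions $J,J'$ depending only on $D_0,D_1$, a rational $\sigma\in(0,1)$, and a small rational exponential sum $e\mapsto(F_e,F'_e,T_e)$ such that*

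$$
\Delta_{\Phi_3}(F_e,F'_e,T_e)=\rho\,\big(R_1(e)-R_0(e)\big),\qquad\text{where }\;R_i(e)=\sum_{z:\,D_i(e,z)=0}\sigma^{e+1+|z|}.
$$

*Moreover, $\Phi_3(F_e)-\rho R_1(e)$ is a rational number computable from $e$.*

### 3.4 Uncomputability results

We use the theorem of Davis, Putnam, Robinson and Matiyasevich (see Matiyasevich 1993). It states that every recursively enumerable set $S\subseteq\mathbb N$ has the form

$$
S=\{e: D(e,z)=0\text{ for some }z\in\mathbb N^r\}
$$

for some $r$ and some integer polynomial $D$. We apply it to the disjoint sets

$$
S_i=\{e:\text{program number }e\text{ halts on input }e\text{ with output }i\},\qquad i=0,1.
$$

No computable function $\varphi:\mathbb N\to\{0,1\}$ equals $i$ on $S_i$ for both $i$. Indeed, if $e$ were the number of a program for $1-\varphi$, we would have $\varphi(e)=1-\varphi(e)$.

For categories $x$ and $g$, let $H_e$ be the following history. The first $e+1$ items belong to category $x$ and are forwarded. The first $e$ of them are relevant and the last is not. The next item belongs to category $g$.

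**Theorem 1.** *There is an integer $k_0$ with the following property. For every $k\ge k_0$, all rational $c,\gamma\in(0,1)$ and all positive rational arrival probabilities, there are a finitely supported rational prior and categories $x,g$ such that every optimal policy*

1. *reaches each $H_e$ with positive probability;*
2. *forwards at $H_e$ if $e\in S_1$;*
3. *discards at $H_e$ if $e\in S_0$.*

*In particular, no optimal policy for this prior is computable.*

Randomization does not help. An optimal randomized policy must forward with probability $1$ on $S_1$ and $0$ on $S_0$, so computing that probability to within $1/3$ would separate the two sets.

Our second theorem concerns algorithms that take the prior as input.

**Theorem 2.** *For the same $k$, $c$, $\gamma$ and arrival probabilities, there are a fixed finite set $\Theta$ of rational types and a category $g$ with the following properties.*

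1. *No algorithm takes a rational probability distribution on $\Theta$ and always returns an optimal decision for a first item of category $g$.*
2. *Deciding whether $V(w)>a$, given a rational probability distribution $w$ on $\Theta$ and a rational number $a$, is complete for the recursively enumerable sets under many-one reductions.*

To compare this with truncation, let $V_M(w)$ be the optimal reward from the first $M$ items. For rational $w$ it is a rational number, computed by a finite dynamic program, and

$$
V_M(w)\le V(w)\le V_M(w)+|w|\,\frac{\gamma^{M+1}}{1-\gamma}.\tag{5}
$$

The values converge geometrically, as they do under independence. Yet by Theorem 2, no computable depth $M(w)$ guarantees that the first decision of the truncated problem is optimal for the original one.

## 4 Multi-armed Bernoulli Bandits

We now remove the arrival process. There are arms $0,1,\ldots,k$, and the decision maker pulls one in each period. Arm $0$ succeeds with known probability $c$. Arm $x\ge1$ succeeds with probability $\theta_x$, where $\theta$ has a finitely supported prior. The objective is the expected discounted number of successes.

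Subtracting $c$ from every reward does not change the optimal policies. With $V$ now denoting the optimal value of $\sum_{n\ge1}\gamma^n(Y_n-c)$, and $Q_x$ defined from it as before, Bellman's equation becomes

$$
V(w)=\gamma\max\{V(w),Q_1(w),\ldots,Q_k(w)\}.\tag{6}
$$

In this section we put $\gamma_x=\gamma$ and define realization using (6). The counter works as before. The comparison is simpler, because two arms compete for the same period.

**Proposition 5.** *Let $\chi=0$, and suppose $\Phi$ is realized in the bandit problem without using arms $g$ and $h$. Then $\Phi(v)+\Delta_\Phi(u,v,t)^+$ is realized by a family $W(u,v,t)$ with $g,h$ as the only additional arms. Near the origin, no arm other than $g$ or $h$ is optimal at $W$, and $Q_g(W)-Q_h(W)$ has the same sign as $\Delta_\Phi(u,v,t)$.*

**Theorem 3.** *For every $k\ge k_0$ and all rational $c,\gamma\in(0,1)$, there is a finitely supported rational prior for which the $(k+1)$-armed Bernoulli bandit has no computable optimal policy. Both parts of Theorem 2 also hold for this problem, with an optimal first arm in place of an optimal first decision.*

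## 5 Conclusion

Under independent priors, filtering reduces to separate stopping problems, and the discounted bandit reduces to the indices of Gittins and Jones (1974). We have shown that neither problem has a computable exact solution for general finitely supported joint priors, once there are enough categories or arms. Any effective method for dependent interests must therefore restrict the prior or accept approximation.

Our priors have very many types, and we have not tried to minimize $k_0$. They also use relevance probabilities equal to 0 and 1, so that a single observation can eliminate a type. We leave open the case in which all probabilities lie strictly between 0 and 1, and the case of only a few types.

## Appendix. Mathematical Proofs

### Proof of Lemma 1

Put $w_1=\theta_xw$ and $w_0=(1-\theta_x)w$. Then

$$
A_x(w)=|w|(\mu_x(w)-c)+V(w_1)+V(w_0)-V(w).
$$

Subadditivity gives the lower bound.

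Let $\Gamma=\gamma/(1-\gamma)$. Every policy earns between $-c\Gamma$ and $(1-c)\Gamma$ under every type, so $V(w_1)\le(1-c)\Gamma|w_1|$. Applying an optimal policy for $w_0$ to $w$ gives $V(w)\ge V(w_0)-c\Gamma|w_1|$. Therefore

$$
V(w_1)+V(w_0)-V(w)\le\Gamma|w_1|=\Gamma\mu_x(w)|w|,
$$

which gives the upper bound.

The claims about signs follow from $\delta<1-c$ and $\delta<c(1-\gamma)$. In the final case, (1) reads $V=\gamma p_xQ_x+\gamma(1-p_x)V$, so $V=\gamma_xQ_x$. ∎

### Proof of Lemma 2

(a) Feedback on another category multiplies the prior by a function of $\theta_{-x}$, and so preserves the hypothesis. The hypothesis implies $\mu_x\le\delta$. By Lemma 1 and induction on time, an optimal policy for $w$ never forwards $x$. The same holds for $\bar w$. A policy that never forwards $x$ earns the same under both priors, so $V(w)=V(\bar w)$. Applying this equality to $\theta_yw$ and $(1-\theta_y)w$ gives $Q_y(w)=Q_y(\bar w)$.

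(b) Feedback on $x$ is deterministic under both priors, so it carries no information. It is optimal always to forward $x$ under $w$, and never under $\bar w$. The difference in value per unit mass is $(1-c)p_x\gamma/(1-\gamma)=\gamma_xb_x$. ∎

### Proof of Proposition 1

Let $w+Lv$ realize $\Phi$, and put $t_i=\lambda_i/\gamma_x\le\delta$. Define

$$
W=K\,\mathbf o[x\to1]+\sum_{i=1}^I\frac{(w+Lv_i)[x\to t_i]}{\gamma_x(1-t_i)}.
$$

Choose the rational constant $K$ so large that the sum over $i$ has mass at most $\delta K$ for all inputs near $0$. The family $W$ is affine in the inputs with rational coefficients, and all its types have positive weight at the origin.

After $n$ positive responses on $x$, the prior is $W_n=\theta_x^nW$. The first type holds at least a fraction $1-\delta$ of its mass. By Lemma 1, every optimal policy at $W_n$ forwards $x$ and discards all other categories, and

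$$
V(W_n)=\gamma_x\big[\langle W_n,\theta_x-c\rangle+V(W_{n+1})+V((1-\theta_x)W_n)\big].\tag{7}
$$

After a negative response, the prior is

$$
(1-\theta_x)W_n=\gamma_x^{-(n+1)}\sum_i\lambda_i^n\,(w+Lv_i)[x\to t_i].\tag{8}
$$

All its types have $\theta_x\le\delta$, so Lemma 2(a) removes category $x$.

Put $s_n=\sum_i\lambda_i^n$ and $v(n)=\sum_i\lambda_i^nv_i$. Iterating (7), and using $\gamma_x^nV(W_n)\to0$, gives

$$
V(W)=\Big\langle W,\frac{\gamma_x(\theta_x-c)}{1-\gamma_x\theta_x}\Big\rangle+\sum_{n\ge0}V\big(s_nw+Lv(n)\big).
$$

If $\max_i\|v_i\|\le\varepsilon$, then $\|v(n)\|\le\varepsilon s_n$ for every $n$. Thus (2) applies to all terms at once, and the last sum equals

$$
\sum_i\frac{V(w)+\ell(v_i)}{1-\lambda_i}+\sum_{n\ge0}\Phi(v(n)).
$$

Apart from the final series, every term of $V(W)$ is affine with rational coefficients. ∎

### Proof of Proposition 2

**The family.** Let $w+Lv$ realize $\Phi$, with $|w|=1$. All statements below are for $(u,v,t)$ sufficiently near the origin. Define

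$$
w_1=\tfrac\delta2w+Lu,\qquad w_0=\big(1-\tfrac\delta2\big)w+L(v-u),\qquad G=b_g|w_1|-c|w_0|.
$$

Then $|w_0+w_1|\le2$, and $w_1\le\delta(w_0+w_1)$ at every type. Since $b_g+c\le1/(1-\gamma)$, at the origin we have $G=\frac\delta2(b_g+c)-c<0$. Hence

$$
G_*=\frac{\gamma_ht-G}{1-\gamma_g\gamma_h}>0.
$$

Choose a rational constant $K_0$ with $\min\{K_0,cK_0/b_g\}\ge2/\delta$, and put $K_1=(cK_0+G_*)/b_g$. Then $K_0,K_1\ge2/\delta$ and $b_gK_1-cK_0=G_*$. Set

$$
Z_i=K_i\,\mathbf o[h\to1]+w_i\quad(i=0,1),\qquad W=Z_1[g\to1]+Z_0.
$$

This family is affine with rational coefficients, and all its types have positive weight at the origin.

In each of $W$, $Z_0$ and $Z_1$, the types with $\theta_h=1$ hold at least a fraction $1-\delta$ of the mass. By Lemma 1, at these priors category $h$ is forwarded and every category outside $\{g,h\}$ is discarded. Put

$$
C=b_h(K_0+K_1)-c\,|w_0+w_1|.
$$

**Forwarding $g$.** Lemmas 1 and 2(b) give

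$$
V(Z_i)=\gamma_h\big[b_hK_i-c|w_i|+V(w_i)\big].
$$

Feedback on $g$ splits $W$ into $Z_1[g\to1]$ and $Z_0$. By Lemma 2(b) and the identity $1-c+\gamma_gb_g=b_g$,

$$
\begin{aligned}
Q_g(W)&=b_g|Z_1|-c|Z_0|+V(Z_1)+V(Z_0)\\
&=G_*+G+\gamma_h\big[C+V(w_1)+V(w_0)\big].
\end{aligned}\tag{9}
$$

**Forwarding $h$.** Negative feedback leaves $w_1[g\to1]+w_0$, whose value is $V(w_0+w_1)$ by Lemma 2(a).

Positive feedback leaves $Z[h\to1]$, where $Z=K_1\mathbf o[g\to1]+K_0\mathbf o$. We have $Q_g(Z)=G_*>0$, and all other categories have mean zero under $Z$. Equation (1) gives $V(Z)=\gamma_g\max\{V(Z),G_*\}$, and hence $V(Z)=\gamma_gG_*$. Lemma 2(b) now gives

$$
Q_h(W)=C+\gamma_gG_*+V(w_0+w_1).\tag{10}
$$

**The comparison.** By (2),

$$
V(w_1)+V(w_0)-V(w_0+w_1)=\Phi(u)+\Phi(v-u)-\Phi(v).
$$

Combining this with (9), (10) and the definition of $G_*$ yields

$$
Q_g(W)-\gamma_hQ_h(W)=\gamma_h\Delta_\Phi(u,v,t).\tag{11}
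$$

Put $\kappa=\gamma p_g/(1-\gamma+\gamma p_h)$. Since the decisions for all categories other than $g$ are known, (1) rearranges to

$$
V(W)=\gamma_hQ_h(W)+\kappa A_g(W)^+.
$$

Subtracting this from $Q_g(W)$ and using (11) gives

$$
A_g(W)+\kappa A_g(W)^+=\gamma_h\Delta_\Phi(u,v,t).
$$

Thus $A_g(W)$ has the sign of $\Delta_\Phi$. With $\rho=\kappa/(1+\kappa)$, we also obtain

$$
V(W)=\gamma_h\big[Q_h(W)+\rho\,\Delta_\Phi(u,v,t)^+\big].
$$

Since $w_0+w_1=w+Lv$, equation (10) shows that $Q_h(W)$ is $\Phi(v)$ plus an affine function with rational coefficients. Rescaling the inputs by $1/\gamma_h$ completes the proof. ∎

### Proof of Proposition 3

Repeating monomials as needed, write $P=P_+-P_-$, where $P_+$ and $P_-$ are sums of monomials with coefficient one. Label all these monomials $a=1,\ldots,a_*$. Write monomial $a$ as $\xi_{a1}\cdots\xi_{as}$, where each factor is a coordinate of $m$ or the constant $1$.

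Let $j=(j_0,j_1,j'_1,\ldots,j_s,j'_s,j_*)\in\mathbb N^{2s+2}$, and put $\nu(m)=a_*+s|m|$. For each $a$, consider the system

$$
j_0=a,\qquad j_i+j'_i+1=\xi_{ai}\quad(1\le i\le s),\qquad |j|=\nu(m).\tag{12}
$$

The equation for the pair $(j_i,j'_i)$ has exactly $\xi_{ai}$ solutions. The last equation then determines $j_*$, which is nonnegative because $a\le a_*$ and $\xi_{ai}-1\le|m|$. So the number of solutions of (12) equals the value of monomial $a$. Systems with different labels have no common solution.

Let $E_a(m,j)$ be the sum, over the equations of (12), of

$$
\big(2^{\text{left side}}-2^{\text{right side}}\big)^2.
$$

This is a rational exponential sum with nonnegative integer values, and it vanishes exactly on the solutions of (12). Let $E_\pm$ be the product of the $E_a$ over the monomials of $P_\pm$, an empty product being $1$. For each $m$, the function $E_\pm(m,\cdot)$ has exactly $P_\pm(m)$ zeros. The two zero sets are disjoint, so $E_++E_-\ge1$.

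Define

$$
f=\beta^{|j|-\nu(m)}(1-2E_+),\qquad f'=\beta^{|j|-\nu(m)}(2E_--1),
$$

with a rational $\beta>0$ small enough that both are small in $j$. The power of $\beta$ equals $1$ at every zero of $E_+$ or $E_-$. Therefore

$$
f^+=\mathbf 1\{E_+=0\},\qquad (f')^+=f'+\mathbf 1\{E_-=0\},\qquad f'-f\ge0.
$$

Summing over $j$ gives

$$
\Phi_1(f)=P_+,\qquad \Phi_1(f')=\sum_jf'+P_-,\qquad \Phi_1(f'-f)=\sum_j(f'-f).
$$

Take $t=\sum_jf'-\chi\sum_j(f'-f)$, which is a rational exponential sum in $m$. Substituting into (3) gives $\Delta_{\Phi_1}(f,f',t)=P_+-P_-=P$. ∎

### Proof of Proposition 4

Introduce three more variables $y=(y_1,y_2,y_3)\in\mathbb N^3$. Put $n=(z,y)$, $m=(e,n)$ and $J'=r+3$. Apply Proposition 3 to

$$
P(m)=(y_1-y_3)\big(1-2D_1(e,z)^2\big)+(y_2-y_3)\big(2D_0(e,z)^2-1\big).
$$

This determines $J$, $f$, $f'$ and $t$.

Let $y^{(1)}=(1,0,0)$ and $y^{(0)}=(0,1,0)$. Choose an integer $C$ such that $|P(m)|\le C2^{|m|}$ for all $m$, and define the rational exponential sums

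$$
B_i(m)=C\,2^{|m|}\sum_{l=1}^3\big(2^{y_l}-2^{y^{(i)}_l}\big)^2,\qquad i=0,1.
$$

Then $B_i=0$ when $y=y^{(i)}$, and $B_i\ge|P|$ otherwise. Let $I_i(m)$ be the indicator that $y=y^{(i)}$ and $D_i(e,z)=0$. We have $P=1-2D_1^2$ at $y^{(1)}$ and $P=2D_0^2-1$ at $y^{(0)}$. Since $D_0$ and $D_1$ take integer values,

$$
(P-B_1)^+=I_1,\qquad (P+B_0)^+=P+B_0+I_0.\tag{13}
$$

Choose a rational $\sigma\in(0,1)$ such that multiplication by $\sigma^{|m|}$ makes $f,f',t,B_0,B_1$ small in every coordinate of $m$. Define

$$
\begin{aligned}
F_e(n)&=\sigma^{|m|}\big(f(m,\cdot),\,f'(m,\cdot),\,t(m)-B_1(m)\big),\\
F'_e(n)&=\sigma^{|m|}\big(f(m,\cdot),\,f'(m,\cdot),\,t(m)+B_0(m)\big).
\end{aligned}
$$

By (4), Proposition 3 and (13),

$$
\begin{aligned}
\Phi_2(F_e(n))&=\sigma^{|m|}\big[\Phi_1(f'(m,\cdot))+\rho I_1\big],\\
\Phi_2(F'_e(n))&=\sigma^{|m|}\big[\Phi_1(f'(m,\cdot))+\rho(P+B_0+I_0)\big],\\
\Phi_2(F'_e(n)-F_e(n))&=\rho\,\sigma^{|m|}(B_0+B_1).
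\end{aligned}\tag{14}
$$

All terms are absolutely summable over $n$. The first term of $P$ changes sign when $y_1$ and $y_3$ are exchanged, and the second when $y_2$ and $y_3$ are exchanged. Hence $\sum_n\sigma^{|m|}P(m)=0$. Also, $\sum_n\sigma^{|m|}I_i(m)=R_i(e)$.

Now set

$$
T_e=\rho\sum_n\sigma^{|m|}\big[B_0-\chi(B_0+B_1)\big].
$$

Then $(F_e,F'_e,T_e)$ is a small rational exponential sum in $e$. Summing (14) over $n$ and substituting into (3) gives

$$
\Delta_{\Phi_3}(F_e,F'_e,T_e)=\rho\,\big(R_1(e)-R_0(e)\big).
$$

Finally, the first line of (14) gives

$$
\Phi_3(F_e)-\rho R_1(e)=\sum_n\sigma^{|m|}\Phi_1(f'(m,\cdot)).
$$

By the last part of Proposition 3, the summand is a small rational exponential sum plus $\sigma^{|m|}$ times an integer polynomial. The geometric series and its derivatives evaluate this sum as a rational number computable from $e$. ∎

### Proof of Theorem 1

Choose polynomials $D_0,D_1$ representing $S_0,S_1$, adding unused variables so that both have the same number of unknowns. Apply Proposition 4 with $\chi=1$, and put $k_0=J+J'+7$. This number does not depend on $c$, $\gamma$ or the arrival probabilities. Write

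$$
v(e)=(F_e,F'_e,T_e)=\sum_i\lambda_i^ev_i,
$$

with rational vectors $v_i$ and rational $\lambda_i\in(0,\lambda_*]$.

We have $R_i(e)>0$ exactly when $e\in S_i$, and the two sets are disjoint. Hence $\Delta_{\Phi_3}(v(e))$ is positive on $S_1$ and negative on $S_0$.

Apply Proposition 2 to $\Phi_3$ with two new categories $g,h$, and write the resulting family as $w+Lv$. Apply Proposition 1 to this family with one more category $x$ and the bases $\lambda_i$. Our prior is the member of this last family with inputs $(\eta v_i)_i$, normalized to have mass one, where $\eta>0$ is a sufficiently small rational. It uses $k_0$ categories. Any further categories have relevance probability zero.

The proof of Proposition 1 shows that every optimal policy forwards $x$ until the first negative response. Each $t_i$ lies strictly between $0$ and $1$, so every optimal policy reaches each $H_e$ with positive probability.

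By (8) and Lemma 2(a), the advantage of forwarding at $H_e$ is a positive multiple of

$$
A_g\Big(w+L\,\frac{\eta\,v(e)}{\sum_i\lambda_i^e}\Big).
$$

The argument of $L$ has norm at most $\eta\max_i\|v_i\|$. A single choice of $\eta$ therefore places it in the neighborhood of Proposition 2 for all $e$. By homogeneity, the advantage has the sign of $\Delta_{\Phi_3}(v(e))$. This proves parts 2 and 3.

Evaluating a computable optimal policy at $H_e$ would give a computable function equal to $i$ on $S_i$ for both $i$, which is impossible. ∎

### Proof of Theorem 2

Let $w+LF$ be the family realizing $\Phi_3$, with linear term $\ell$. Let $\Theta$ be the union of its support and the support of the prior in Theorem 1.

**Part 1.** The normalized posterior at $H_e$ is a rational distribution on $\Theta$, computable from $e$. An algorithm returning an optimal decision for category $g$ under that distribution would separate $S_0$ from $S_1$.

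**Part 2.** By (5), $V(w')>a$ holds if and only if $V_M(w')>a$ for some $M$. The problem is therefore recursively enumerable.

The coefficient vectors of $F_e$ are bounded uniformly in $e$. Hence, for one fixed small rational $\eta>0$, the priors $w_e=w+\eta LF_e$ satisfy

$$
V(w_e)=V(w)+\eta\,\ell(F_e)+\eta\,\Phi_3(F_e)=a_e+\eta\rho R_1(e),
$$

where $a_e$ is rational and computable from $e$ by Proposition 4. Thus

$$
V(w_e/|w_e|)>a_e/|w_e|\quad\Longleftrightarrow\quad e\in S_1.
$$

The halting problem reduces to $S_1$: given a computation, form a program that ignores its input, runs that computation and then outputs $1$. This proves completeness. ∎

### Proof of Proposition 5

We first note which earlier arguments carry over to the bandit problem. The inequalities of Lemma 1 used only subadditivity and the range of the rewards, so they still hold. By (6), an arm with $\mu_x\le\delta$ is strictly worse than arm $0$, and an arm with $\mu_x\ge1-\delta$ is strictly better. The final assertion of Lemma 1 follows with $\gamma_x=\gamma$. The proofs of Lemma 2(a) and Proposition 1 use only these facts, so they apply with pulling in place of forwarding.

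Let $w+Lv$ realize $\Phi$, with $|w|=1$. Put $b=(1-c)/(1-\gamma)$ and $K=2/\delta$. For a linear function $s=s(u,v,t)$ chosen below, define

$$
w_g=\big(\tfrac\delta2+s\big)w+Lu,\qquad w_h=\tfrac\delta2w+Lv,
$$

$$
W=K\,\mathbf o[g\to1][h\to1]+w+w_g[h\to1]+w_h[g\to1].
$$

Near the origin, the first type holds at least a fraction $1-\delta$ of the mass. Only $g$ or $h$ can therefore be optimal.

A success on $g$ reveals $\theta_g=1$, after which pulling $g$ forever is optimal. A failure leaves $w+w_g[h\to1]$, whose value is $V(w+w_g)$ by Lemma 2(a). The same reasoning applies to $h$, so

$$
\begin{aligned}
Q_g(W)&=b(K+|w_h|)-c(1+|w_g|)+V(w+w_g),\\
Q_h(W)&=b(K+|w_g|)-c(1+|w_h|)+V(w+w_h).
\end{aligned}
$$

By (2), there is a linear function $\ell'$ with rational coefficients such that

$$
Q_g(W)-Q_h(W)=\Phi(u)-\Phi(v)+\ell'(u-v)-\big(b+c-V(w)\big)s.
$$

The number $b+c-V(w)$ is rational, and it is positive because $V(w)\le\gamma b$. Choose

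$$
s=\frac{\ell'(u-v)-t}{b+c-V(w)}.
$$

Then $Q_g(W)-Q_h(W)=\Delta_\Phi(u,v,t)$, and

$$
V(W)=\gamma\big[Q_h(W)+\Delta_\Phi(u,v,t)^+\big].
$$

Here $Q_h(W)$ is $\Phi(v)$ plus an affine function with rational coefficients. Rescaling the inputs by $1/\gamma$ completes the proof. ∎

### Proof of Theorem 3

Propositions 1 and 5 realize the functions (4) in the bandit problem, with $\chi=0$ and $\rho=1$. Propositions 3 and 4 are identities about these functions and were proved for both values of $\chi$.

Repeat the construction of Theorem 1, with Proposition 5 in place of Proposition 2. Every optimal policy pulls arm $x$ until its first failure. After $e$ successes and that failure, it must pull $g$ if $e\in S_1$ and $h$ if $e\in S_0$. Hence no optimal policy is computable.

The bound (5) still holds, because arm $0$ can be pulled after period $M$. The proof of Theorem 2 therefore applies as well. ∎

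## References

Bell, P. C. 2022. Polynomially ambiguous probabilistic automata on restricted languages. *Journal of Computer and System Sciences* 127.

Chadès, I., J. Carwardine, T. G. Martin, S. Nicol, R. Sabbadin, O. Buffet. 2012. MOMDPs: A solution for modelling adaptive management problems. *Proceedings of AAAI*.

Chen, B., P. I. Frazier. 2016. The Bayesian linear information filtering problem. arXiv:1605.09088.

Gittins, J. C., D. M. Jones. 1974. A dynamic allocation index for the sequential design of experiments. *Progress in Statistics*. North-Holland, 241–266.

Hong, J., B. Kveton, M. Zaheer, Y. Chow, A. Ahmed, C. Boutilier. 2020. Latent bandits revisited. arXiv:2006.08714.

Kamble, V., N. Fawaz, F. Silveira. 2015. Sequential relevance maximization with binary feedback. arXiv:1503.01910.

Leike, J., M. Hutter. 2018. On the computability of Solomonoff induction and AIXI. *Theoretical Computer Science* 716.

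Madani, O., S. Hanks, A. Condon. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147, 5–34.

Maillard, O.-A., S. Mannor. 2014. Latent bandits. *Proceedings of ICML*.

Matiyasevich, Y. V. 1993. *Hilbert's Tenth Problem*. MIT Press.

Papadimitriou, C. H. 1985. Games against nature. *Journal of Computer and System Sciences* 31, 288–301.

Raskin, J.-F., O. Sankur. 2014. Multiple-environment Markov decision processes. *Proceedings of FSTTCS*.

*The complete computational complexity of discounted robust Markov decision processes.* 2026. arXiv:2612.22698.

Zhao, X., P. I. Frazier. 2014. Exploration vs. exploitation in the information filtering problem. arXiv:1407.8186.
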